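# AN ELEMENTARY PROOF OF LIPSCHITZIAN STABILITY FOR PARAMETRIZED SEMI-INFINITE PROGRAMS

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of the stability theorem of Shapiro (1994) for semi-infinite programs with twice continuously differentiable data and a compact index set. The theorem says that a convergent path of optimal solutions is Lipschitz continuous at the unperturbed value of the parameter. Its hypotheses are the Mangasarian–Fromovitz condition, a second-order sufficient condition, and solvability of a linearized program with a quadratic bound on the violation of the linearized constraints. The proof treats the parameter as one more variable. It uses only Taylor's formula, compactness, and the point of least norm of a convex set.

**1. Introduction.** This paper concerns the family of semi-infinite programs

$$(P_t)\qquad \min_{x\in\mathbb R^n} f(x,t)\quad\text{subject to}\quad h_\tau(x,t)\le 0,\quad \tau\in T,$$

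indexed by $t\ge0$, with $T$ a compact metric space. Throughout, $f$ and the $h_\tau$ are twice continuously differentiable in $(x,t)$, and $h_\tau(x,t)$ and its first and second derivatives are jointly continuous on $\mathbb R^n\times\mathbb R_+\times T$. We write $\varphi(t)$ for the optimal value of $(P_t)$ and fix an optimal solution $x_0$ of $(P_0)$. Under three hypotheses recalled below, Shapiro (1994, Theorem 3.1) proved that optimal solutions $\bar x(t)$ tending to $x_0$ satisfy $\|\bar x(t)-x_0\|=O(t)$.

For finite $T$, estimates of this kind are due to Gauvin and Janin (1988), Shapiro (1988) and Auslender and Cominetti (1990). See Gfrerer and Klatte (2016) for later work on disjunctive constraints. For infinite $T$, the proofs known to us regard the constraints as one cone constraint in the Banach space $C(T)$. The original proof quotes the abstract stability theorem of Shapiro and Bonnans (1992). That theory was extended by Bonnans and Cominetti (1996), and the most economical account we know is in Bonnans and Shapiro (2000, Chapter 4).

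This route ends with a short limiting argument, but it needs three preparations:

- a metric regularity theorem in Banach spaces, resting on the theorem of Robinson (1976) and Ursescu (1975);
- a duality theorem for conic linear programs in such spaces;
- a translation to $C(T)$, which identifies the polar cone, the tangent cone and the meaning of Robinson's regularity condition.

The proof below uses none of these. We work with the vector $(x,t)\in\mathbb R^{n+1}$ and subtract from $f$ an affine function of $t$, which does not change the optimal solutions. After this normalization two elementary facts suffice. First, an explicit parabola is feasible and has cost $O(t^2)$. Second, the origin lies in the convex hull of the $(x,t)$-gradients of the objective and the active constraints. As a result, the multipliers in the second-order condition make the Lagrangian stationary in $x$ and $t$ together. These facts are proved in §2, and one Taylor expansion of the Lagrangian then gives the theorem in §3.

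The individual devices are classical. Comparing an upper bound for $\varphi$ with an expansion of the Lagrangian along a normalized sequence is the scheme of the works just cited. Restoring feasibility by a step along the vector of Mangasarian and Fromovitz (1967) is standard, and the convex hull argument is the one behind the multiplier rule of John (1948). Our contribution is to arrange them so that the Banach space theory is no longer needed.

**2. An upper bound and joint stationarity of the Lagrangian.** Translate so that $x_0=0$ and write $z=(x,t)$. Derivatives with respect to $z$, $x$ and $t$ are denoted by $D$, $\nabla$ and $D_t$, respectively. Put

$$\Delta=\{\tau\in T: h_\tau(0)=0\},\qquad p=Df(0),\qquad a_\tau=Dh_\tau(0).$$

The set $\Delta$ is compact, possibly empty, and $p,a_\tau\in\mathbb R^{n+1}$. Because $T$ is compact, $h_\tau(z)$ and its first two derivatives converge uniformly in $\tau$ as $z\to0$. In particular,

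$$h_\tau(z)=h_\tau(0)+a_\tau\cdot z+\tfrac12\,z\cdot D^2h_\tau(0)z+o(\|z\|^2)\quad\text{uniformly in }\tau\in T. \tag{2.1}$$

The first hypothesis is the Mangasarian–Fromovitz condition, numbered (3.2) in Shapiro (1994). It asks for a vector $w=(v,0)$ with

$$a_\tau\cdot w<0\quad\text{for all }\tau\in\Delta. \tag{2.2}$$

The second hypothesis involves the linearized program

$$(\mathscr L)\qquad \min_{y\in\mathbb R^n}\ p\cdot(y,1)\quad\text{subject to}\quad a_\tau\cdot(y,1)\le0,\quad\tau\in\Delta.$$

This is Shapiro's program $(\mathscr L')$ with the constant $D_tf(0)$ added to the objective, so the following is his Assumption A′.

ASSUMPTION A. *There is an optimal solution $\bar y$ of $(\mathscr L)$ for which the vector $e=(\bar y,1)$ satisfies*

$$\max\Big\{0,\ \sup_{\tau\in T}\,[h_\tau(0)+t\,a_\tau\cdot e]\Big\}=O(t^2)\quad\text{as }t\to0^+. \tag{2.3}$$

For a finite nonnegative Borel measure $\mu$ on $\Delta$, let

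$$L(z,\mu)=f(z)+\int h_\tau(z)\,\mu(d\tau).$$

By the uniformity noted above, $L(\cdot,\mu)$ can be differentiated twice and expanded under the integral sign. Let $M_0$ be the set of such measures with $\nabla L(0,\mu)=0$, and let $M_1$ be the set of maximizers of $D_tL(0,\mu)$ over $M_0$.

We now normalize the objective. Let $\gamma=p\cdot e$ and replace $f(x,t)$ by $f(x,t)-f(0)-\gamma t$. This preserves the optimal solutions of $(P_t)$ and $(\mathscr L)$, all gradients in $x$ and all second derivatives. It lowers every $D_tL(0,\mu)$ by the same number $\gamma$, so it also preserves $M_0$ and $M_1$. Under Assumption A we may therefore suppose, and do from now on, that

$$f(0)=0,\qquad p\cdot e=0. \tag{2.4}$$

LEMMA 2.1. *Under* (2.2), *Assumption* A *and the normalization* (2.4), *there is a constant $\kappa$ such that $\varphi(t)\le\kappa t^2$ for all small $t\ge0$.*

PROOF. By (2.1) and (2.3) there is $C>0$ such that $h_\tau(te)\le Ct^2$ for all $\tau\in T$ and all small $t$. Since $\Delta$ is compact, we can rescale $w$ so that the open set $N=\{\tau\in T: a_\tau\cdot w<-2\}$ contains $\Delta$. Put

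$$z(t)=te+Ct^2w.$$

For small $t$ and all $\tau\in N$ we have $Dh_\tau\cdot w\le-1$ on the segment from $te$ to $z(t)$, and hence

$$h_\tau(z(t))\le h_\tau(te)-Ct^2\le0.$$

On the compact set $T\setminus N$ we have $h_\tau(0)<0$, so for small $t$ all of these constraints hold at $z(t)$ as well. The last coordinate of $z(t)$ is $t$. Thus $\varphi(t)\le f(z(t))$, and $f(z(t))=O(t^2)$ by (2.4). □

LEMMA 2.2. *Under the same hypotheses, $M_1$ is nonempty and every $\mu\in M_1$ satisfies*

$$DL(0,\mu)=p+\int a_\tau\,\mu(d\tau)=0. \tag{2.5}$$

PROOF. Let $G$ be the convex hull of $\{p\}\cup\{a_\tau:\tau\in\Delta\}$. It is compact, being the convex hull of a compact subset of $\mathbb R^{n+1}$. Let $q$ be its point of least Euclidean norm. Every $g\in G$ satisfies

$$g\cdot q\ge\|q\|^2\qquad\text{and}\qquad g\cdot e\le0,$$

the first by the choice of $q$, and the second by (2.4) and feasibility of $\bar y$.

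Suppose $q\ne0$. Then $g\cdot(e-\epsilon q)<0$ for all $g\in G$ and $\epsilon>0$. For small $\epsilon$, the vector $e-\epsilon q$ is a positive multiple of some $(y,1)$. This $y$ is feasible for $(\mathscr L)$ and has negative cost, whereas the optimal value is $p\cdot e=0$.

Hence $q=0$. That is, some convex combination $\lambda_0p+\sum_{i=1}^m\lambda_ia_{\tau_i}$, with $\tau_i\in\Delta$, vanishes. Taking the scalar product with $w$ and using (2.2) shows that $\lambda_0>0$. Placing the masses $\lambda_i/\lambda_0$ at the points $\tau_i$ gives a measure $\mu_0\in M_0$ with $D_tL(0,\mu_0)=0$. On the other hand, every $\mu\in M_0$ has

$$D_tL(0,\mu)=DL(0,\mu)\cdot e=\int a_\tau\cdot e\ \mu(d\tau)\le0.$$

So the maximum defining $M_1$ is attained and equals zero, which gives (2.5). □

**3. Lipschitzian stability of optimal solutions.** The last hypothesis is a second-order condition on the critical cone

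$$C_0=\{d\in\mathbb R^n:\ d\cdot\nabla f(0)=0,\ \ d\cdot\nabla h_\tau(0)\le0\ \text{ for all }\tau\in\Delta\}.$$

ASSUMPTION B. *For each nonzero $d\in C_0$ there is $\mu\in M_1$ such that $d\cdot\nabla^2L(0,\mu)d>0$.*

Assumption B′ of Shapiro (1994) requires such a $\mu$ among the extreme points of $M_1$, and therefore implies Assumption B. Consequently the next statement contains his Theorem 3.1.

THEOREM 3.1. *Let condition* (2.2) *and Assumptions* A *and* B *be satisfied. Then there are $c>0$ and $\rho>0$ such that*

$$\|x-x_0\|\le ct$$

*whenever $0\le t\le\rho$ and $x$ is an optimal solution of $(P_t)$ with $\|x-x_0\|\le\rho$. In particular, if optimal solutions $\bar x(t)$ of $(P_t)$ converge to $\bar x(0)=x_0$ as $t\to0^+$, then $\|\bar x(t)-x_0\|\le ct$ for all small $t\ge0$.*

PROOF. As in §2, we take $x_0=0$ and assume (2.4). If the assertion fails, there are points $z_k=(x_k,t_k)\to0$ with $x_k$ optimal for $(P_{t_k})$ and $r_k:=\|x_k\|>kt_k$. After passing to a subsequence, $z_k/r_k\to u=(d,0)$ with $\|d\|=1$. By Lemma 2.1 and feasibility, for large $k$,

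$$f(z_k)\le\kappa t_k^2=o(r_k^2),\qquad h_\tau(z_k)\le0\quad(\tau\in\Delta). \tag{3.1}$$

All the functions in (3.1) vanish at the origin. Dividing by $r_k$ and passing to the limit gives $p\cdot u\le0$ and $a_\tau\cdot u\le0$ for $\tau\in\Delta$. Then (2.5) gives $p\cdot u\ge0$ as well, so $d\in C_0$.

Let $\mu$ be any element of $M_1$. We have $L(0,\mu)=0$ and, by Lemma 2.2, $DL(0,\mu)=0$. Taylor's formula and (3.1) now yield

$$\tfrac12\,z_k\cdot D^2L(0,\mu)z_k+o(r_k^2)=L(z_k,\mu)\le f(z_k)\le o(r_k^2).$$

Dividing by $r_k^2$ and passing to the limit, we find $d\cdot\nabla^2L(0,\mu)d\le0$. Since $\mu\in M_1$ was arbitrary, this contradicts Assumption B. □

Two refinements familiar from the later theory (Bonnans and Cominetti 1996, Bonnans and Shapiro 2000) follow from the same argument.

*Approximate solutions.* Under the hypotheses of Theorem 3.1, the constants can be chosen so that $\|x-x_0\|\le c(t+\sqrt\epsilon)$ whenever $0\le t\le\rho$, $\|x-x_0\|\le\rho$, $\epsilon\ge0$, and $x$ is feasible for $(P_t)$ with $f(x,t)\le\varphi(t)+\epsilon$. Indeed, a sequence of counterexamples now has $r_k>k(t_k+\sqrt{\epsilon_k})$. Hence $f(z_k)\le\kappa t_k^2+\epsilon_k=o(r_k^2)$, and the rest of the proof is unchanged.

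*Directional regularity.* In (2.2) we may allow $w=(v,\theta)$ with $\theta\ge0$, which covers the semi-infinite form of the condition of Gollan (1984). In the proof of Lemma 2.1, after rescaling $w$, put $s=t-\theta Ct^2$ and use the segment from $se$ to $z(t)=se+Ct^2w$. For small $t$ we have $0\le s\le t$, so $h_\tau(se)\le Ct^2$, and the last coordinate of $z(t)$ is still $t$. No other step uses $\theta=0$.

We close with the optimal value function. Suppose that the hypotheses of Theorem 3.1 hold and that optimal solutions $\bar x(t)$ converge to $x_0$. In the normalized problem, $\bar z(t)=(\bar x(t),t)$ is $O(t)$. For $\mu\in M_1$ and small $t$, the two lemmas then give

$$\kappa t^2\ge\varphi(t)\ge L(\bar z(t),\mu)=O(t^2).$$

Lemma 2.2 also shows that, before normalization, the maximum of $D_tL(0,\mu)$ over $M_0$ equals $\gamma$. In terms of the original objective, therefore,

$$\varphi(t)=\varphi(0)+t\max_{\mu\in M_0}D_tL(0,\mu)+O(t^2). \tag{3.2}$$

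This includes the formula for the right derivative of $\varphi$ at zero in Shapiro (1994, (3.11)).
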